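\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CNZ}{\textsc{CountNonZero}}
\DeclareMathOperator{\re}{Re}

\title{The Price of Information-Theoretic Local Pan-Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local pan-privacy, introduced by Feldman, McMillan, Rothblum and Talwar, asks that a device's data stay differentially private against an intruder who reads its memory after every update. They showed that counting how many of $n$ devices saw an event during $T$ steps then incurs error $\Omega(\sqrt{nT})$, and conjectured $\Omega(T\sqrt n)$ when events may repeat. We prove the conjectured bound with only one event per device, where it is tight. Repeated events cost far more: error $n/4$ takes $T^{\Theta(\sqrt T)}$ devices. Both results follow from a characterization, by polynomial approximation, of the optimal error for every function of the event count, under pure or approximate privacy with $\eps\le1$. For the counting task we also determine the number of devices needed, up to a polynomial, for every $\eps\le T$.
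\end{abstract}

\section{Introduction}

A device that contributes to private telemetry must remember something about its usage until it is time to report. If the device is shared, that memory may be read by someone else. Feldman, McMillan, Rothblum and Talwar~\cite{FMRT} formalized this concern as \emph{local pan-privacy}: the whole sequence of states of a device must be differentially private with respect to its whole input stream.

Their central task is \CNZ. Each of $n$ devices reads $T$ bits, where a $1$ marks an event, and a server wants the number of devices that saw an event. For constant $\eps$, ordinary local privacy allows error $O(\sqrt n)$. The main lower bound of~\cite[Theorems 1 and 9]{FMRT} says that information-theoretic local pan-privacy forces error $\Omega(\sqrt{nT})$. Their hard instances have at most one event per device, and they conjectured that the gap of $\sqrt T$ grows to $\Omega(T)$ when events can repeat.

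We determine the gap. It is already $T$ with one event, and each further event multiplies it by another factor of order $T$.

\begin{theorem}[Informal version of Corollary~\ref{cor:cnz}]
Under local pan-privacy with $\eps=1$, the following hold for \CNZ.
\begin{itemize}
\item With at most one event per device, the optimal error is $\Theta(\min\{n,T\sqrt n\})$.
\item With at most $k$ events per device and $n\ge T^{2k}$, it is $(\Theta(T))^k\sqrt n$.
\item On unrestricted streams, the number of devices needed for error $n/4$ is $T^{D}\,2^{\pm O(\sqrt T)}$, where $D=\Theta(\sqrt T)$ is the least degree of a polynomial that approximates the OR of $T$ bits within $1/4$.
\end{itemize}
\end{theorem}

In particular, the error is linear in $n$ for all $n\le T^{c\sqrt T}$, for some constant $c>0$. These bounds come from a result about arbitrary functions of the event count, which also covers means and histogram buckets. It allows approximate privacy, a case that the lower bound of~\cite{FMRT} does not treat.

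\begin{theorem}[Informal version of Theorems~\ref{thm:lb} and~\ref{thm:ub}]
Let $\eps\le1$ and $\delta\le1/2$. Suppose each device sees at most $k$ events, and the server wants the sum over devices of a function $f$ of the event count. Let $E_d(f)$ be the error of the best degree-$d$ approximation to $f$ on $\{0,\dots,k\}$. Up to a constant factor and a constant rescaling of $\eps$, the optimal error under $(\eps,\delta)$-local pan-privacy is
\begin{equation}\label{eq:psi}
\Psi_\eps(f)=\max_{1\le d\le k}\;E_{d-1}(f)\cdot\min\left\{n,\ \sqrt{\frac n\delta},\ \sqrt n\left(\frac{Td}{k\eps}\right)^{d}\right\}.
\end{equation}
\end{theorem}

The bound of~\cite{FMRT} applies only when $\eps\le\ln(T/16)$, which leaves open whether a moderately large privacy budget removes the difficulty. We show that it does not.

\begin{theorem}[Informal version of Theorems~\ref{thm:lbN} and~\ref{thm:ubN}]
Let $\eps\le T$, $\delta\le1/2$ and $\alpha\le1/4$, and put $d_*=\min\{T,\sqrt{T\ln(1/\alpha)}\}$. The number $N$ of devices needed to solve \CNZ\ with error $\alpha n$ satisfies
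\[
\ln(2N)=\Theta\left(\ln\frac1\alpha+\min\left\{d_*\ln\Big(1+\frac{d_*}{\eps}\Big),\ \ln\frac1\delta\right\}\right).
\]
In particular, under pure privacy, polynomially many devices can reach error $n/4$ if and only if $\eps=\Omega(T/\log T)$.
\end{theorem}

By contrast, the encryption-based protocol of~\cite{FMRT} reaches error $n/4$ with a constant number of devices.

The proof in~\cite{FMRT} uses the fact that each update is $\eps$-private. Our starting point is that the $T$ updates must share one budget. Under pure privacy, the log-probability of a fixed state sequence is an affine function of the stream, and its range has length at most $\eps$. The probability itself is therefore very close to a low-degree polynomial, so two input distributions with the same low-order moments look almost alike. This reasoning fails when $\delta>0$, since the range can be large for every state sequence, and it loses its force when $\eps$ is large. We handle both cases by attaching a real-rooted polynomial to each state sequence and showing that privacy limits its growth in the complex plane.

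\subsection{Related Work}

Pan-privacy is due to Dwork et al.~\cite{DNPRY}, and Amin, Joseph and Mao~\cite{AJM} related repeated intrusions to sequentially interactive local privacy. The closest work to ours is~\cite{FMRT}, whose Lemma~3.1 writes the state sequence as a post-processing of independent randomized responses. One can combine that lemma with the lower bounds for noisy population recovery of De, O'Donnell and Servedio~\cite{DOS} and Polyanskiy, Suresh and Wu~\cite{PSW}. This shows that $\exp(\Omega(T^{1/3}))$ devices are needed for small constant relative error at $\eps=1$, and it is the strongest bound we know how to extract from earlier work. The matching upper bounds in those papers show that this route cannot give more.

Several of our tools are borrowed. The product form of transcript probabilities is standard in multi-party privacy~\cite{KOV}. Moment matching against best polynomial approximation is a standard route to minimax rates~\cite{WY}. Amorino and Gloter~\cite{AG} use priors with equal low-order marginals in a model where each coordinate has its own fixed privacy budget. Bounds on elementary symmetric polynomials in terms of the first two power sums appear in~\cite{GMRTV,GY}, and the blocking argument in Lemma~\ref{lem:moment} follows Montgomery-Smith~\cite{Mon}. On the algorithmic side, Thaler, Ullman and Vadhan~\cite{TUV} used polynomial approximations of OR for private data release. Our estimator for large $\eps$ builds on the generating-function approach to lossy population recovery~\cite{MS,PSW}.

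\subsection*{Organization}
Section~\ref{sec:prelim} fixes the model and recalls facts about polynomials. Section~\ref{sec:lb} proves the lower bounds. Sections~\ref{sec:small} and~\ref{sec:large} give matching algorithms for small and large $\eps$, and Section~\ref{sec:concl} lists open questions.

\section{Definitions and Preliminaries}\label{sec:prelim}

The letters $c,C$ denote positive absolute constants that may change between occurrences; subscripted constants are fixed. Asymptotic notation hides only absolute constants, and $1/0=\infty$. A stream is a vector $x\in\{0,1\}^T$, and $|x|$ is its number of ones. The two constant streams are $\zero$ and $\one$.

An algorithm begins with a data-independent setup. This gives each device an initial state $s_0$, and may give the server correlated information. The devices then run independently, possibly with different update rules, on finite state spaces. At time $t$ a device applies a randomized map $s_t=\mathbf{State}_t(x_t;s_{t-1})$. At the end it sends a message computed from $s_T$, and the server outputs an estimate.

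We call $s=(s_0,\dots,s_T)$ the \emph{trace} of the device and write $P_x$ for its law on input $x$. For a distribution $\mu$ on streams, $P_\mu=\E_{x\sim\mu}P_x$.

\begin{definition}[Local pan-privacy; \cite{FMRT} for $\delta=0$]
An algorithm is $(\eps,\delta)$-locally pan-private if every device satisfies $P_x(S)\le e^\eps P_{x'}(S)+\delta$ for all $x,x'\in\{0,1\}^T$ and all sets $S$ of traces.
\end{definition}

By averaging, the same inequality holds for any two mixtures $P_\mu,P_\nu$. Applying it to $B=\{s:P_\mu(s)>e^{\eps+1}P_\nu(s)\}$ gives $P_\mu(B)\le P_\mu(B)/e+\delta$, so
\begin{equation}\label{eq:tail}
P_\nu(B)\le P_\mu(B)\le1.6\,\delta .
\end{equation}

\begin{definition}[Error]
Let $1\le k\le T$ and $f:\{0,\dots,k\}\to\mathbb R$. The \emph{error} of an algorithm with estimate $\hat S$ is the maximum of $\E|\hat S-\sum_{i=1}^nf(|x^{(i)}|)|$ over inputs in which every stream has at most $k$ ones. Its infimum over $(\eps,\delta)$-locally pan-private algorithms is $\Err(f)$.

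\CNZ\ corresponds to the function $\OR_k(h)=\min\{h,1\}$ on $\{0,\dots,k\}$. We write $N(\alpha)$ for the least $n$ for which some $(\eps,\delta)$-locally pan-private algorithm for $\OR_T$ has error at most $\alpha n$.
\end{definition}

\begin{remark}
(a) Our lower bounds hold even if the server sees the setup and all traces, so they also cover shuffling and secure aggregation. (b) As in the definition in~\cite{FMRT}, privacy is required for all streams, and $k$ restricts only the accuracy guarantee. This matters: if privacy were required only among streams with at most one event, $(\eps/2)$-randomized response at every step would have error $O(\sqrt{nT}/\eps)$ for $\eps\le1$.
\end{remark}

We compare distributions using Le Cam's divergence
\[
\Delta(P,Q)=\sum_s\frac{(P(s)-Q(s))^2}{2(P(s)+Q(s))}\le\mathrm{TV}(P,Q).
\]

Write $\|q\|=\max_{h\in\{0,\dots,k\}}|q(h)|$, and let $E_d(f)$ be the minimum of $\|f-q\|$ over polynomials $q$ of degree at most $d$. Thus $E_0(f)=(\max f-\min f)/2$ and $E_k(f)=0$. Let $\deg_\alpha(f)$ be the least $d$ with $E_d(f)\le\alpha$.

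\begin{definition}[Matched pair]
Let $1\le d\le k\le T$. Two permutation-invariant distributions $\mu,\nu$ on streams with at most $k$ ones are \emph{$(k,d)$-matched} if $\E_\mu|x|^j=\E_\nu|x|^j$ for all integers $0\le j<d$.
\end{definition}

\begin{fact}\label{fact:dual}
For every $f$ and $1\le d\le k$, some $(k,d)$-matched pair has $\E_\mu f(|x|)-\E_\nu f(|x|)=2E_{d-1}(f)$.
\end{fact}

Indeed, linear programming duality gives a function $\psi$ on $\{0,\dots,k\}$ that is orthogonal to all polynomials of degree below $d$, with $\|\psi\|_1=1$ and $\langle\psi,f\rangle=E_{d-1}(f)$. The positive and negative parts of $2\psi$ serve as the laws of $|x|$.

\begin{fact}[\cite{BCWZ}; \cite{NS} for constant $\alpha$]\label{fact:deg}
For $k\ge1$ and $0<\alpha\le1/3$, $\deg_\alpha(\OR_k)=\Theta(\min\{k,\sqrt{k\ln(1/\alpha)}\})$.
\end{fact}

\begin{fact}[Bernstein; see {\cite[Chapter 4]{DL}}]\label{fact:bern}
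A polynomial of degree at most $d$ that is bounded in absolute value by $1$ on $[-1,1]$ is bounded by $\rho^d$ on and inside the ellipse with foci $\pm1$ whose semi-axes sum to $\rho$.
\end{fact}

\section{Lower Bound}\label{sec:lb}

The main technical result says that a private device can barely tell matched distributions apart.

\begin{theorem}\label{thm:div}
Fix an $(\eps,\delta)$-locally pan-private device and a $(k,d)$-matched pair $\mu,\nu$.
\begin{enumerate}
\item[(a)] If $\eps\le1$, then $\displaystyle\Delta(P_\mu,P_\nu)\le\Big(\frac{C_1k\eps}{Td}\Big)^{2d}+C_1\delta$.
\item[(b)] For every $\eps>0$ and $r\ge2k/T$, $\displaystyle\Delta(P_\mu,P_\nu)\le\Big(\frac{k}{Tr}\Big)^{d}e^{32(\eps+1)(r+r^2)}+5\delta$.
\end{enumerate}
\end{theorem}

We derive two bounds on estimation from it. Recall $\Psi$ from~\eqref{eq:psi}.

\begin{theorem}\label{thm:lb}
Let $0<\eps\le1$ and $0\le\delta\le1/2$. For all $n$, all $1\le k\le T$ and all $f:\{0,\dots,k\}\to\mathbb R$, we have $\Err(f)\ge c\,\Psi_{C\eps}(f)$.
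\end{theorem}

\begin{theorem}\label{thm:lbN}
Let $0<\eps\le T$, $0\le\delta\le1/2$ and $0<\alpha\le1/4$. Put
\[
L=\ln(1/\alpha),\qquad d_*=\min\{T,\sqrt{TL}\},\qquad H=d_*\ln(1+d_*/\eps).
\]
Then $\ln(2N(\alpha))=\Omega(L+\min\{H,\ln(1/\delta)\})$.
\end{theorem}

A separate short argument treats the single-event instances of~\cite[Theorem 9]{FMRT}. It replaces $\sqrt T$ by $T$ in that theorem throughout its range of $\eps$, subject to the trivial cap $n$.

\begin{theorem}\label{thm:single}
For $0<\eps\le T$ and $\delta=0$, $\Err(\OR_1)\ge c\min\{n,\ T\sqrt{ne^\eps}/(e^\eps-1)\}$. This is tight up to a constant factor when $T\ge e^\eps$.
\end{theorem}

\subsection{Bounding the Divergence between Traces}

We now prove Theorem~\ref{thm:div}. Let $\pi$ be the law of $s_0$, and let $U$ be the law of the trace on a uniformly random stream. We discard traces with $U(s)=0$, since no input produces them. For a fixed trace $s$, let $K_t(y)=\Pr[\mathbf{State}_t(y;s_{t-1})=s_t]$ for $y\in\{0,1\}$. Then $P_x(s)=\pi(s_0)\prod_tK_t(x_t)$. Define
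\[
F_s(z)=\pi(s_0)\prod_{t=1}^T\big((1-z)K_t(0)+zK_t(1)\big)=\sum_{j=0}^TQ_j(s)z^j .
\]
For $p\in[0,1]$, the map $s\mapsto F_s(p)$ is the law of the trace on independent $\mathrm{Ber}(p)$ bits. The first lemma reduces our task to bounding $F_s$ on a circle.

\begin{lemma}\label{lem:cauchy}
If $\mu,\nu$ are $(k,d)$-matched and $r\ge2k/T$, then every trace $s$ satisfies
\[
|P_\mu(s)-P_\nu(s)|\le2\Big(\frac k{Tr}\Big)^d\max_{|z|=r}|F_s(z)|.
\]
\end{lemma}

\begin{proof}
Write $K_t(x_t)=K_t(0)+x_t(K_t(1)-K_t(0))$ and expand $P_x(s)$. Under $\mu$, every product of $j$ distinct bits has the same mean
\[
m_j(\mu)=\E_\mu\binom{|x|}{j}\Big/\binom Tj\in[0,(k/T)^j].
\]
Hence $P_\mu(s)=\sum_jm_j(\mu)Q_j(s)$, and likewise for $\nu$. The terms with $j<d$ agree, so the difference is at most $\sum_{j\ge d}(k/T)^j|Q_j(s)|$. Apply Cauchy's estimate $|Q_j(s)|\le r^{-j}\max_{|z|=r}|F_s(z)|$ and sum the geometric series.
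\end{proof}

Next define the following functions of the trace:
\[
u_t=\frac{K_t(0)-K_t(1)}{K_t(0)+K_t(1)}\in[-1,1],\qquad
\lambda=\ln\frac{U(s)}{\min\{P_\zero(s),P_\one(s)\}}.
\]
In these terms,
\begin{equation}\label{eq:u}
P_x(s)=U(s)\prod_t\big(1+(1-2x_t)u_t\big),\qquad F_s(z)=U(s)\prod_t\big(1+(1-2z)u_t\big).
\end{equation}
Both $\prod_t(1+u_t)$ and $\prod_t(1-u_t)$ are at least $e^{-\lambda}$. Using $1+y\le e^y$, we get
\begin{equation}\label{eq:sums}
\Big|\sum_tu_t\Big|\le\lambda,\qquad\prod_t(1-u_t^2)\ge e^{-2\lambda},\qquad\sum_tu_t^2\le2\lambda .
\end{equation}

Call $s$ \emph{good} if $\lambda\le2\eps+2$, and let $G$ be the set of good traces. Let $P$ be any mixture of the laws $P_x$. A trace outside $G$ must satisfy $U>e^{\eps+1}P$, or $P>e^{\eps+1}P_\zero$, or $P>e^{\eps+1}P_\one$. So~\eqref{eq:tail} gives
\begin{equation}\label{eq:good}
P\big[\,s\notin G\ \text{ or }\ U(s)>e^{\eps+1}P(s)\,\big]\le5\delta .
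\end{equation}

For complex $\zeta$ and real $y$ we have $|1+\zeta y|^2=1+2y\re\zeta+|\zeta|^2y^2$. Thus for real numbers $y_t$,
\begin{equation}\label{eq:prod}
\Big|\prod_t(1+\zeta y_t)\Big|\le\exp\Big(|\zeta|\,\Big|\sum_ty_t\Big|+\frac{|\zeta|^2}2\sum_ty_t^2\Big).
\end{equation}

The next lemma controls $F_s$ on every circle. Its exponent vanishes as $r\to0$, which is what lets us treat $\eps$ as large as $T$.

\begin{lemma}\label{lem:growth}
If $\lambda<\infty$ and $|z|=r>0$, then $|F_s(z)|\le F_s(\min\{r,1/2\})\,e^{16\lambda(r+r^2)}$.
\end{lemma}

\begin{proof}
If $r\ge1/2$, then $|1-2z|\le4r$. By~\eqref{eq:u}, \eqref{eq:sums} and~\eqref{eq:prod}, $|F_s(z)|\le U(s)e^{4r\lambda+16r^2\lambda}$, and $U(s)=F_s(1/2)$.

Now let $r<1/2$. Put $\zeta=2(r-z)$ and $v_t=u_t/(1+(1-2r)u_t)$, so that $F_s(z)=F_s(r)\prod_t(1+\zeta v_t)$. Since $|z|=r$, we have $|\zeta|^2=4r\re\zeta$ and $0\le\re\zeta\le4r$. Therefore
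\[
|1+\zeta v_t|^2=1+2(\re\zeta)\,v_t(1+2rv_t),\qquad
v_t(1+2rv_t)=\frac{u_t(1+u_t)}{(1+(1-2r)u_t)^2}\le u_t+u_t^2 .
\]
For the last inequality, if $u_t\ge0$ then the numerator is nonnegative and the denominator is at least $1$. If $u_t<0$ then the numerator is nonpositive and the denominator lies in $(0,1]$. Multiplying over $t$ and using~\eqref{eq:sums},
\[
|F_s(z)|\le F_s(r)\exp\Big(\re\zeta\cdot\sum_t(u_t+u_t^2)\Big)\le F_s(r)e^{12r\lambda}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:div}(b)]
We bound the total variation distance. By~\eqref{eq:good}, traces outside $G$ contribute at most $5\delta$. On $G$, apply Lemmas~\ref{lem:cauchy} and~\ref{lem:growth}, and use $\sum_sF_s(\min\{r,1/2\})=1$.
\end{proof}

Part (a) needs a finer measure of the size of $u=(u_1,\dots,u_T)$. For each trace, let $I$ index $d$ coordinates of $u$ that are largest in absolute value, and put
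\[
M=\max\Big\{\sum_{t\in I}|u_t|,\ \Big(d\sum_{t\notin I}u_t^2\Big)^{1/2}\Big\},\qquad Y=\max\{\lambda,M/2\}.
\]
By Cauchy--Schwarz and~\eqref{eq:sums}, $M\le\sqrt{2d\lambda}$. If $\eps\le1$, good traces therefore have $\lambda\le4$ and $Y\le4\sqrt d$. Privacy forces $Y$ to be of order $\eps$ on most of them.

\begin{lemma}\label{lem:moment}
If $\eps\le1$, then $\sum_{s\in G}U(s)Y^{2d}\le(2\eps)^{2d}+3(208d)^d\delta$.
\end{lemma}

\begin{proof}
We first show that for a fixed trace and uniform $\sigma\in\{\pm1\}^T$,
\begin{equation}\label{eq:anti}
\Pr_\sigma[\langle\sigma,u\rangle\ge M/2]\ge11^{-d}.
\end{equation}
Sort the numbers $|u_t|$ as $a_1\ge a_2\ge\cdots$, padding with zeros. For $1\le i\le d$, let block $i$ consist of the coordinates of ranks $i,i+d,i+2d,\dots$, and let $b_i$ be its Euclidean norm. Clearly $b_i\ge a_i$. Also $a_{i+jd}^2$ is at least the average of $a_l^2$ over $(j+1)d<l\le(j+2)d$, so $b_i^2\ge\frac1d\sum_{l>d}a_l^2$. These two bounds give $\sum_ib_i\ge M$.

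The contribution $X_i$ of block $i$ to $\langle\sigma,u\rangle$ is symmetric, with $\E X_i^2=b_i^2$ and $\E X_i^4\le3b_i^4$. The Paley--Zygmund inequality for $X_i^2$ gives $\Pr[X_i\ge b_i/2]\ge3/32>1/11$. The $X_i$ are independent, which proves~\eqref{eq:anti}.

Let $\phi(y)=\max\{0,1-e^{\eps-y}\}$, a nondecreasing function. For every stream $x$, privacy gives
\begin{equation}\label{eq:hockey}
\E_{s\sim U}\,\phi\Big(\ln\frac{U(s)}{P_x(s)}\Big)=\sum_s\max\{0,U(s)-e^\eps P_x(s)\}\le\delta .
\end{equation}
Taking $x=\zero$ and $x=\one$ shows that $\E_U\phi(\lambda)\le2\delta$. By~\eqref{eq:u}, $\ln(U/P_x)\ge\langle\sigma,u\rangle$ for $\sigma=2x-\one$. Averaging~\eqref{eq:hockey} over uniform $x$ and using~\eqref{eq:anti} shows that $\E_U\phi(M/2)\le11^d\delta$. Hence $\E_U\phi(Y)\le13^d\delta$.

For $y\ge2\eps$ we have $\phi(y)\ge1-e^{-y/2}\ge\min\{y,1\}/3$. Since $Y\le4\sqrt d$ on $G$, every good trace satisfies $Y^{2d}\le(2\eps)^{2d}+3(16d)^d\phi(Y)$. Summing against $U$ completes the proof.
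\end{proof}

\begin{lemma}\label{lem:point}
If $\eps\le1$, the pair $\mu,\nu$ is $(k,d)$-matched and $s\in G$, then
\[
|P_\mu(s)-P_\nu(s)|\le U(s)\Big(\frac{C_2kY}{Td}\Big)^d .
\]
\end{lemma}

\begin{proof}
If $Y=0$, then $u=0$ and both sides vanish. Assume $Y>0$. By~\eqref{eq:sums}, $1+u_t\ge(1-u_t^2)/2\ge e^{-8}/2$. So we may write
\[
F_s(z)=P_\zero(s)\prod_t(1+zw_t),\qquad w_t=\frac{-2u_t}{1+u_t}=-2u_t+\frac{2u_t^2}{1+u_t}.
\]
Here $|w_t|\le C|u_t|$, and $|\sum_tw_t|\le C\lambda$ by~\eqref{eq:sums}. By the definition of $Y$, there is an absolute constant $C_3$ with
\[
\sum_{t\in I}|w_t|\le C_3Y,\qquad\Big|\sum_{t\notin I}w_t\Big|\le C_3Y,\qquad\sum_{t\notin I}w_t^2\le\frac{C_3Y^2}d .
\]
Take $|z|=r=8d/Y$, which is at least $2$. Bound the factors with $t\in I$ by $e^{r|w_t|}$, and the remaining product by~\eqref{eq:prod}. Since $P_\zero(s)\le U(s)e^{\sum_tu_t}\le e^4U(s)$,
\[
|F_s(z)|\le e^4U(s)\exp\Big(2C_3rY+\frac{C_3r^2Y^2}{2d}\Big)=e^{4+48C_3d}\,U(s).
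\]
Lemma~\ref{lem:cauchy} now gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:div}(a)]
Let $P=(P_\mu+P_\nu)/2$, so that $\Delta(P_\mu,P_\nu)=\sum_s(P_\mu(s)-P_\nu(s))^2/(4P(s))$. Each term is at most $P(s)$, so the traces in the event~\eqref{eq:good} contribute at most $5\delta$. All other traces are good and have $U(s)\le e^2P(s)$. By Lemmas~\ref{lem:point} and~\ref{lem:moment}, they contribute at most
\[
2\Big(\frac{C_2k}{Td}\Big)^{2d}\Big((2\eps)^{2d}+3(208d)^d\delta\Big)
\le2\Big(\frac{2C_2k\eps}{Td}\Big)^{2d}+6\Big(\frac{208C_2^2}d\Big)^d\delta .
\]
The coefficient of $\delta$ is bounded uniformly in $d$.
\end{proof}

\subsection{From Divergence to Estimation Error}

We use Le Cam's method. Our target is an empirical sum, which fluctuates under a random prior. Part (a) of the next lemma absorbs these fluctuations; it is an analogue of the familiar $\sqrt n$ bound for local summation~\cite{BNO}.

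\begin{lemma}\label{lem:test}
Let $\delta\le1/2$. Suppose that either $\eps\le1$, or $f=\OR_k$ and $\eps\le T$. Let $\err$ be the error of an $(\eps,\delta)$-locally pan-private algorithm for $f$.
\begin{enumerate}
\item[(a)] We have $\err\ge c_0E_0(f)\sqrt n$, where $c_0=1/100$.
\item[(b)] Let $\mu,\nu$ be distributions on streams with at most $k$ ones. Suppose $|\E_\mu f(|x|)-\E_\nu f(|x|)|=2\gamma$, and $\Delta(P_\mu,P_\nu)\le\Delta_0$ for every device. Then $\err\ge c\gamma\min\{n,\sqrt{n/\Delta_0}\}$.
\item[(c)] If in addition $\err\le\alpha n$ and $\gamma\ge(1+\eta)\alpha$, with $\alpha>0$ and $0<\eta\le1$, then $n\ge c\eta^4/\Delta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call the setup together with all traces the \emph{view}. Suppose the streams are drawn independently. Given the setup, the traces are then independent, and the factor $\pi(s_0)$ cancels from likelihood ratios. So the likelihood ratio of the view under two such priors is the product of the likelihood ratios of the $n$ traces.

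(a) We first find $\mu,\nu$ supported on streams that respectively minimize and maximize $f(|x|)$, such that every device satisfies
\begin{equation}\label{eq:overlap}
\sum_s\min\{P_\mu(s),P_\nu(s)\}\ge e^{-2}/5 .
\end{equation}
If $\eps\le1$, any such $\mu,\nu$ will do. By~\eqref{eq:tail}, $P_\nu\ge e^{-2}P_\mu$ on a set of $P_\mu$-probability at least $1/5$.

If $f=\OR_k$ and $\eps\le T$, let $\mu$ be concentrated on $\zero$, and let $\nu$ be uniform on the $T$ streams with a single one. The product of $P_x(s)$ over these $T$ streams is $P_\zero(s)^{T-1}P_\one(s)$. The AM--GM inequality thus gives $P_\nu\ge P_\zero\cdot(P_\one/P_\zero)^{1/T}$ wherever $P_\zero>0$. Hence $P_\nu\ge e^{-2}P_\zero$ wherever $P_\zero\le e^{\eps+1}P_\one$, and~\eqref{eq:overlap} again follows from~\eqref{eq:tail}.

Give device $i$ an independent uniform sign $\sigma_i$. Draw its stream from $\nu$ if $\sigma_i=1$ and from $\mu$ otherwise. The target is a constant plus $E_0(f)\sum_i\sigma_i$. Given the view, the signs are independent, and $\sigma_i$ has mean $\rho_i=(P_\nu-P_\mu)/(P_\nu+P_\mu)$, evaluated at the trace of device $i$. We can generate $\sigma_i$ by tossing a fair coin with probability $1-|\rho_i|$ and otherwise using the sign of $\rho_i$. By~\eqref{eq:overlap}, the number $m$ of coins tossed has $\E m\ge e^{-2}n/5$.

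A sum $X$ of $m$ fair signs satisfies $\E|X-y|\ge\E|X|\ge\sqrt{m/3}\ge m/\sqrt{3n}$ for every real $y$. Here we used symmetry, and H\"older's inequality with $\E X^4\le3m^2$. Conditioning on the view, the estimate and the set of coins tossed proves (a).

(b) For $\tau\in(0,1]$, consider the two priors that draw all streams independently from $\frac{1\pm\tau}2\mu+\frac{1\mp\tau}2\nu$. Under either prior, the law of one trace has $\chi^2$-divergence at most $\tau^2\Delta_0$ from $(P_\mu+P_\nu)/2$. So the view has KL divergence at most $n\tau^2\Delta_0$ from the view at $\tau=0$. By Pinsker's inequality and the triangle inequality, the two views are within total variation distance $\tau\sqrt{2n\Delta_0}$.

The two prior means of the target differ by $2n\tau\gamma$. So under one of the priors, the estimate has expected distance at least $n\tau\gamma(1-\tau\sqrt{2n\Delta_0})$ from the prior mean. The target has standard deviation at most $E_0(f)\sqrt n$. Therefore
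\begin{equation}\label{eq:lecam}
\err+E_0(f)\sqrt n\ge n\tau\gamma\big(1-\tau\sqrt{2n\Delta_0}\big).
\end{equation}
Take $\tau=\min\{1,(8n\Delta_0)^{-1/2}\}$ and apply (a).

(c) Run $j=\lceil4/(c_0\eta)^2\rceil$ independent copies of the algorithm on $n'=jn$ devices, and add the estimates. The error is at most $\alpha n'$. By (a), $E_0(f)\le\alpha\sqrt n/c_0$, so $E_0(f)\sqrt{n'}\le\eta\alpha n'/2$. Now~\eqref{eq:lecam} with $\tau=1$ yields
\[
\sqrt{2n'\Delta_0}\ge1-\frac{1+\eta/2}{1+\eta}\ge\frac\eta4 .
\]
Since $j=O(\eta^{-2})$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
For each $1\le d\le k$, take the pair from Fact~\ref{fact:dual}. Apply Lemma~\ref{lem:test}(b) with $\gamma=E_{d-1}(f)$ and with $\Delta_0$ given by Theorem~\ref{thm:div}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbN}]
Write $N=N(\alpha)$. Since $\ln(2N)\ge\ln2$, it is enough to prove the bound up to an additive constant. Lemma~\ref{lem:test}(a) gives $N\ge c/\alpha^2$. This supplies the term $L$, and it settles the theorem whenever $H=O(L)$.

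For $1\le k\le T$, let $d_k=\deg_{4\alpha/3}(\OR_k)$. Then $1\le d_k\le k$ and $E_{d_k-1}(\OR_k)>4\alpha/3$. By Fact~\ref{fact:deg}, $d_k\ge c_1\min\{k,\sqrt{kL}\}$. It suffices to find $k$ such that $(k,d_k)$-matched pairs have divergence at most $e^{-\Omega(H)}+O(\delta)$. Fact~\ref{fact:dual} and Lemma~\ref{lem:test}(c), with $\eta=1/3$, then give $N\ge c\min\{e^{\Omega(H)},1/\delta\}$. Let $\kappa\le1/4$ be a small absolute constant.

\emph{Case 1: $\eps\le\kappa d_*$.} Take $k=T$, so that $d_k\ge c_1d_*$. If $\eps\le1$, use Theorem~\ref{thm:div}(a). If $\eps>1$, use Theorem~\ref{thm:div}(b) with $r=\sqrt{d_*/\eps}\ge2$. For small enough $\kappa$, the first terms of these bounds are at most
\[
\Big(\frac{C_1\eps}{c_1d_*}\Big)^{2c_1d_*}\qquad\text{and}\qquad\Big(\frac\eps{d_*}\Big)^{c_1d_*/2}e^{128d_*},
\]
respectively, and both are at most $(\eps/d_*)^{c_1d_*/4}\le e^{-c_1H/8}$.

\emph{Case 2: $\eps>\kappa d_*$.} Here we use sparser streams. Put
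\[
c_2=c_1/800,\qquad c_3=\min\{c_2,\kappa/2\},\qquad k=\lfloor(c_3d_*/\eps)^2T\rfloor\le T/4 .
\]
Note that $H\le d_*^2/\eps$. If $\eps\le1$, then $H\le\kappa^{-2}$. If $\eps>c_2T$, then $H\le L/c_2$. If $k=0$, then $H\le c_3^{-2}$. In all three situations $H=O(L)$, so we may assume $1<\eps\le c_2T$ and $k\ge1$.

Since $d_*^2\le TL$, we have $\min\{1,\sqrt{L/k}\}\ge\eps/(c_2T)$, and hence $d_k\ge800k\eps/T$. Use Theorem~\ref{thm:div}(b) with $r=3k/T\le1$. Its first term is at most
\[
\exp(-d_k+384k\eps/T)\le\exp(-400k\eps/T)\le\exp(-200c_3^2d_*^2/\eps)\le e^{-200c_3^2H}.\qedhere
\]
\end{proof}

\subsection{Streams with a Single Event}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Under pure privacy, all the laws $P_x$ have the same support. On it, put $w_t=K_t(1)/K_t(0)-1$, so that $P_x=P_\zero\prod_t(1+x_tw_t)$. For a fixed trace, compare the stream with ones where $w_t>0$ to the stream with ones where $w_t<0$. This gives
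\begin{equation}\label{eq:budget}
\sum_t|\ln(1+w_t)|\le\eps .
\end{equation}
Let $\nu$ be uniform on the streams with a single one, and let $W=\sum_tw_t$. Then $P_\nu=P_\zero\cdot(1+W/T)$, so $\Delta(P_\zero,P_\nu)\le\E W^2/T^2$, with expectations taken under $P_\zero$. By Lemma~\ref{lem:test}(b), it suffices to show that $\E W^2=O((e^\eps-1)^2/e^\eps)$.

For $\eps\le1$, this holds because~\eqref{eq:budget} gives $|W|\le\sum_t(e^{|\ln(1+w_t)|}-1)\le e^\eps-1$.

For $\eps>1$, note that $\E[w_t\mid s_0,\dots,s_{t-1}]=0$. Let $v_t=\max\{-w_t,0\}\le1$ and $V_t=v_1+\dots+v_t$. Since $v_t\le|\ln(1+w_t)|$, \eqref{eq:budget} gives $1+w_t\le e^{\eps-V_{t-1}}$. As $w_t+v_t$ is the positive part of $w_t$, it follows that $w_t^2\le(e^{\eps-V_{t-1}}-1)(w_t+v_t)+v_t$. Therefore
\[
\E W^2=\sum_t\E w_t^2\le\E\sum_te^{\eps-V_{t-1}}v_t\le e^{\eps+1}\,\E\sum_te^{-V_t}v_t\le e^{\eps+1}\int_0^\infty e^{-y}\,dy=e^{\eps+1}.
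\]

For tightness, each device stores an $\eps$-randomized response to its bit at one uniformly random time. The server debiases the response and multiplies by $T$. The result has mean $|x|$ and second moment at most $T^2e^\eps/(e^\eps-1)^2+T$. The first term dominates when $T\ge e^\eps$. Error $n$ is trivially achievable.
\end{proof}

\section{The High-Privacy Regime}\label{sec:small}

We now match Theorem~\ref{thm:lb}. In our algorithms each device makes its own independent random choices and reports its final state, so the algorithms are also locally differentially private against the server.

\subsection{Estimating a Polynomial of the Count}

A degree-$d$ polynomial in $|x|$ is an average of functions of $d$ bits. A device can therefore spend its whole budget on $d$ random time steps, as in Algorithm~\ref{alg:poly}.

\begin{algorithm}[ht]
\caption{Degree-$d$ Sampler, Client Algorithm}\label{alg:poly}
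\begin{algorithmic}[1]
\Require $T,d,\eps$
\State Store a uniformly random tuple $(t_1,\dots,t_d)$ of distinct times.
\For{$t=1,\dots,T$}
\If{$t=t_i$ for some $i$}
\State Store $y_i=x_t$ with probability $e^{\eps/d}/(1+e^{\eps/d})$, and $y_i=1-x_t$ otherwise.
\EndIf
\EndFor
\State \Return the stored values.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:poly}
Let $\eps>0$ and $1\le d\le k\le T$. Algorithm~\ref{alg:poly} is $(\eps,0)$-locally pan-private. For every polynomial $q$ of degree at most $d$, the server can compute from its output a value $Z$ with
\[
\E Z=q(|x|)\qquad\text{and}\qquad|Z|\le\|q\|\Big(\frac{33T}k\Big(1+\frac d\eps\Big)\Big)^d .
\]
\end{lemma}

\begin{proof}
The trace is determined by the data-independent times and $d$ responses, each of which is $(\eps/d)$-private. This proves privacy.

The debiased response $\hat y_i=((e^{\eps/d}+1)y_i-1)/(e^{\eps/d}-1)$ has conditional mean $x_{t_i}$ and satisfies $|\hat y_i|\le1+d/\eps$. Write $q(h)=\sum_{j=0}^dg_j\binom hj$ and set
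\[
Z=\sum_{j=0}^dg_j\binom Tj\hat y_1\cdots\hat y_j .
\]
Since $\E[\hat y_1\cdots\hat y_j]=\binom{|x|}j/\binom Tj$, we have $\E Z=q(|x|)$.

The polynomial $B(p)=\E\,q(\mathrm{Bin}(k,p))=\sum_jg_j\binom kjp^j$ is bounded by $\|q\|$ on $[0,1]$. If $|z|=1$, the distances from $2z-1$ to $1$ and $-1$ sum to at most $6$. Fact~\ref{fact:bern}, with $\rho=3+\sqrt8<6$, gives $|B(z)|\le6^d\|q\|$. By Cauchy's estimate, $|g_j|\binom kj\le6^d\|q\|$. Finally $\binom Tj/\binom kj\le(eT/k)^j$, so
\[
|Z|\le6^d\|q\|\sum_{j=0}^d\Big(\frac{eT}k\Big(1+\frac d\eps\Big)\Big)^j\le2\|q\|\Big(\frac{6eT}k\Big(1+\frac d\eps\Big)\Big)^d .
\]
The claim follows because $12e<33$.
\end{proof}

\subsection{Estimating an Arbitrary Function of the Count}

We write $f$ as a telescoping sum of its best approximations and assign each device one term at random. The parameter $\delta$ pays for estimating the remainder.

\begin{theorem}\label{thm:ub}
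Under the hypotheses of Theorem~\ref{thm:lb}, $\Err(f)\le3\,\Psi_{\eps/132}(f)$.
\end{theorem}

\begin{proof}
Let $q_j$ be a best degree-$j$ approximation to $f$, so that $\|q_j-q_{j-1}\|\le2E_{j-1}(f)$. Put $R_j=(132Tj/(k\eps))^j$, which increases with $j$, and $\Lambda=\min\{\sqrt n,1/\sqrt\delta\}$. Then
\[
\Psi:=\Psi_{\eps/132}(f)=\sqrt n\max_{1\le j\le k}E_{j-1}(f)\min\{R_j,\Lambda\}.
\]
Let $\ell$ be the largest $j\in\{1,\dots,k\}$ with $R_j\le\Lambda$, or $0$ if there is none.

Each device picks $j\in\{1,\dots,\ell\}$ with probability $2^{-j}$ and runs Algorithm~\ref{alg:poly} with degree $j$. With the remaining probability it is idle and contributes zero. For a device that picked $j$, the server takes $2^j$ times the estimate of $(q_j-q_{j-1})(|x|)$ from Lemma~\ref{lem:poly}. The contribution of a device has mean $q_\ell(|x|)-q_0$. Since $1+j/\eps\le2j/\eps$, its second moment is at most
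\[
\sum_{j=1}^\ell2^{-j}\cdot4E_{j-1}(f)^2R_j^2\le4\Psi^2/n .
\]
Adding the contributions and the constant $nq_0$ estimates $\sum_iq_\ell(|x^{(i)}|)$ with error at most $2\Psi$.

It remains to account for $f-q_\ell$. If $\delta\le1/n$, we ignore it, at cost at most $nE_\ell(f)$. Otherwise each device decides at setup, with probability $\delta$, to also keep its exact count. For each such device the server adds $(f-q_\ell)(|x|)/\delta$. This correction is unbiased, with total standard deviation at most $E_\ell(f)\sqrt{n/\delta}$. The algorithm is $(\eps,\delta)$-locally pan-private, because it is purely private outside a data-independent event of probability $\delta$.

In both cases the remainder costs at most $\sqrt n\,\Lambda E_\ell(f)$. This is zero if $\ell=k$. Otherwise $R_{\ell+1}>\Lambda$, so it is at most $\Psi$.
\end{proof}

\subsection{Counting Devices that Saw an Event}

We now specialize to \CNZ, using two elementary facts from Appendix~\ref{app:or}.

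\begin{corollary}\label{cor:cnz}
Let $0<\eps\le1$ and $0\le\delta\le1/2$.
\begin{enumerate}
\item[(a)] $\Err(\OR_1)=\Theta(\min\{n,\sqrt{n/\delta},T\sqrt n/\eps\})$.
\item[(b)] If $\delta=0$, $1\le k\le T$ and $n\ge(T/\eps)^{2k}$, then $(cT/\eps)^k\sqrt n\le\Err(\OR_k)\le(CT/\eps)^k\sqrt n$.
\item[(c)] If $\eps=1$, $\delta=0$ and $D=\deg_{1/4}(\OR_T)$, then $(cD)^{2D}\le N(1/4)\le(CD)^{2D}$. That is, $N(1/4)=T^D\,2^{\pm O(\sqrt T)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (a) and (b) follow from Theorems~\ref{thm:lb} and~\ref{thm:ub}, since $E_0(\OR_k)=1/2$. For the lower bound in (b), take $d=k$ in~\eqref{eq:psi} and use Lemma~\ref{lem:or}(a).

For (c), write $E_d=E_d(\OR_T)$. By Fact~\ref{fact:deg}, $T=\Theta(D^2)$, so factors polynomial in $T$ can be absorbed into $C^D$. The lower bound is trivial if $D=1$. If $D\ge2$, then $E_{D-1}>1/4$ and Lemma~\ref{lem:or}(b) give $E_{D-2}\ge\frac14(1+\frac1{2T})$. Apply Fact~\ref{fact:dual} and Theorem~\ref{thm:div}(a) with $k=T$ and $d=D-1$. Lemma~\ref{lem:test}(c), with $\eta=1/(2T)$, gives
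\[
N(1/4)\ge cT^{-4}\big((D-1)/C_1\big)^{2(D-1)} .
\]

For the upper bound, let $d=\min\{D+1,T\}$. By Lemma~\ref{lem:or}(b) and $E_T=0$, we have $E_d\le\frac14-\frac1{8T}$. Applying Lemma~\ref{lem:poly} to a best degree-$d$ approximation gives error at most $nE_d+2\sqrt n\,(33(d+1))^d$. This is at most $n/4$ once $n\ge256T^2(33(d+1))^{2d}$.
\end{proof}

\section{The Low-Privacy Regime}\label{sec:large}

For error $n/4$, Lemma~\ref{lem:poly} calls for $2^{\Omega(\sqrt T)}$ devices however large $\eps$ is. To do better, we let every time step influence the state slightly. Algorithm~\ref{alg:counter} keeps a counter that occasionally increases at random, and does so more often when an event occurs. An increment may reveal a lot, so the counter stops at a cap $m$. A step without an increment reveals little.

\begin{algorithm}[ht]
\caption{Capped Counter, Client Algorithm}\label{alg:counter}
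\begin{algorithmic}[1]
\Require $T$, $0<\eps\le T$, and an integer $1\le m\le T/4$
\State $\theta=\eps/(4T)$, \ $p_0=m/T$, \ $p_1=p_0+\theta$, \ $s_0=0$.
\For{$t=1,\dots,T$}
\State $s_t=\min\{m,\ s_{t-1}+y_t\}$, where $y_t\sim\mathrm{Ber}(p_{x_t})$ is not stored.
\EndFor
\State \Return $s_T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:counter}
Algorithm~\ref{alg:counter} is $(\eps,0)$-locally pan-private. From its outputs, the server can estimate \CNZ\ on unrestricted streams with error at most $ne^{-m\eps/(4T)}+e^{5m}\sqrt n$.
\end{theorem}

\begin{proof}
The probability of a trace is a product of at most $m$ factors $p_{x_t}$ and at most $T$ factors $1-p_{x_t}$. Since $p_1\le1/2$, changing the stream changes it by a factor of at most
\[
\Big(\frac{p_1}{p_0}\Big)^m\Big(\frac{1-p_0}{1-p_1}\Big)^T\le\exp\Big(\frac{m\theta}{p_0}+2T\theta\Big)=e^{3\eps/4}.
\]

To build the estimator, let $\beta=(1-p_1)/(1-p_0)\le e^{-\theta}$, and define random variables $Z_i$ by
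\[
\sum_iZ_i\xi^i=\prod_{t=1}^T\Big(\frac{1-y_t}{1-p_0}+\xi\,\frac{y_t-p_0}\theta\Big).
\]
Each $Z_i$ depends only on $\sum_ty_t$, and vanishes when that sum exceeds $i$. So the server can compute $Z_0,\dots,Z_{m-1}$ from $s_T$. The $t$-th factor has mean $1$ if $x_t=0$, and mean $\beta+\xi$ if $x_t=1$. With $h=|x|$, this gives $\E Z_i=\binom hi\beta^{h-i}$. On the circle $|\xi|=\theta$, each factor has modulus at most $1+3p_0$. Hence $|Z_i|\le\theta^{-i}e^{3m}$.

The server computes $Z=\sum_{i<m}g_iZ_i$, with coefficients defined by
\[
g(\xi)=\sum_{i<m}g_i\xi^i=(1-\beta^2)\sum_{l=0}^{m-1}\big(\beta^2-\beta(1-\beta^2)\xi\big)^l .
\]
Since $1-\beta^2\le2\theta/(1-p_0)\le3\theta$, we have $\sum_i|g_i|\theta^{-i}\le\sum_{l<m}4^l\le4^m$. Thus $|Z|\le e^{5m}$.

To bound the bias, let $\psi(h)=\sum_ig_i\binom hi\beta^{h-i}$ for all integers $h\ge0$, so that $\E Z=\psi(|x|)$. Put $\omega(z)=\beta(\beta-z)/(1-\beta z)$. Direct calculation shows that
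\[
\beta^2-\beta(1-\beta^2)\frac z{1-\beta z}=\omega(z)\qquad\text{and}\qquad\frac{1-\beta^2}{1-\beta z}=1-\omega(z).
\]
Therefore, for $|z|\le1$,
\[
\sum_{h\ge0}\psi(h)z^h=\frac1{1-\beta z}\,g\Big(\frac z{1-\beta z}\Big)=(1-\omega(z))\sum_{l<m}\omega(z)^l=1-\omega(z)^m .
\]
On the unit circle $|\omega(z)|=\beta$. By Cauchy's estimate, $|\psi(0)-1|\le\beta^m$, and $|\psi(h)|\le\beta^m$ for $h\ge1$. So $1-Z$ estimates $\OR_T(|x|)$ with bias at most $e^{-m\theta}$ and standard deviation at most $e^{5m}$. The server sums it over the devices.
\end{proof}

Together, the two algorithms match Theorem~\ref{thm:lbN}.

\begin{theorem}\label{thm:ubN}
With the hypotheses and notation of Theorem~\ref{thm:lbN}, $\ln(2N(\alpha))=O(L+\min\{H,\ln(1/\delta)\})$.
\end{theorem}

\begin{proof}
If $\delta>0$, keeping the exact count with probability $\delta$ gives error at most $\sqrt{n/\delta}$. So $N(\alpha)\le\lceil1/(\delta\alpha^2)\rceil$, and it remains to prove the bound $O(L+H)$.

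Suppose $\eps\le7d_*$. Apply Lemma~\ref{lem:poly}, with $k=T$, to an $(\alpha/2)$-approximation of $\OR_T$. By Fact~\ref{fact:deg} its degree can be taken to be $O(d_*)$. Since $\ln(1+d_*/\eps)\ge\ln(8/7)$, we get $|Z|\le2e^{O(H)}$. Hence $O(e^{O(H)}/\alpha^2)$ devices suffice.

Suppose $\eps>7d_*$. Then $d_*<T$, so $d_*^2=TL$. Take $m=\lceil4T\ln(2/\alpha)/\eps\rceil$. It satisfies $m\le8d_*^2/\eps\le8\eps/49\le T/4$, and $m=O(H)$. By Theorem~\ref{thm:counter}, any $n\ge4e^{10m}/\alpha^2$ suffices.
\end{proof}

\begin{corollary}
Let $\delta=0$ and $C\le n\le2^{\sqrt T}$. The privacy budget needed to solve \CNZ\ with error $n/4$ is $\eps=\Theta(T/\log n)$.
\end{corollary}

\begin{proof}
For sufficiency, use Theorem~\ref{thm:counter} with $m=\lfloor(\ln n)/20\rfloor$ and $\eps=12T/m$. The error is at most $ne^{-3}+n^{3/4}\le n/4$. For necessity we may assume $\eps\le T$. Theorem~\ref{thm:lbN} gives $\sqrt T\ln(1+\sqrt T/\eps)=O(\ln n)$. Since $\ln n\le\sqrt T$, this forces $\sqrt T/\eps=O(1)$, and so $T/\eps=O(\ln n)$.
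\end{proof}

\section{Conclusions}\label{sec:concl}

Without computational assumptions, what a server can learn about event counts from a continually observed device is governed by polynomial approximation. For \CNZ, the factor $T$ conjectured in~\cite{FMRT} is the cost of a single event, and unrestricted streams need $T^{\Theta(\sqrt T)}$ devices. Polynomially many devices suffice only if $\eps$ is nearly linear in $T$ or $\delta$ is at least inverse polynomial.

Some questions remain. We have not optimized the absolute constants. For large $\eps$, our bounds on the number of devices match only up to a constant in the exponent, and they concern only \CNZ; a characterization for every $f$ in that range is open. Our matching algorithms also rely on the statistic being symmetric in the time steps, and we do not know what replaces~\eqref{eq:psi} for statistics that depend on the order of events.

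\appendix
\section{On Polynomial Approximations of OR}\label{app:or}

We prove the two elementary estimates used in Corollary~\ref{cor:cnz}.

\begin{lemma}\label{lem:or}
For all $k\ge1$ and $d\ge0$:
\begin{enumerate}
\item[(a)] $E_{k-1}(\OR_k)\ge2^{-k}$;
\item[(b)] $E_{d+1}(\OR_k)\le(1-\frac1{2k})E_d(\OR_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\psi(h)=(-1)^{h+1}2^{-k}\binom kh$ has $\ell_1$ norm $1$ and is orthogonal to every polynomial of degree below $k$. Its inner product with $\OR_k$ is $2^{-k}$.

(b) Let $E=E_d(\OR_k)\le1/2$, and let $p$ be a polynomial of degree at most $d$ that approximates $1-\OR_k$ within $E$. Then $p(0)\ge1-E$. The polynomial $q(h)=(1-h/k)\,p(h)/p(0)$ has $q(0)=1$. For $h\in\{1,\dots,k\}$ it satisfies $|q(h)|\le\gamma$, where $\gamma=(1-1/k)E/(1-E)$. So $q/(1+\gamma)$ approximates $1-\OR_k$ within
\[
\frac\gamma{1+\gamma}=\frac{1-1/k}{1-E/k}\,E\le\frac{1-1/k}{1-1/(2k)}\,E\le\Big(1-\frac1{2k}\Big)E.\qedhere
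\]
\end{proof}

\end{document}
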